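# Shill-Proof Clearing of Price-Capped Electricity Markets: A Characterization of the VCG Mechanism on Regular Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** System operators buy control reserves from entities that have private costs and can bid under several names. The Vickrey-Clarke-Groves (VCG) mechanism resists such shill bidding only under restrictive conditions. We ask whether a less efficient mechanism can do better. We consider deterministic mechanisms for divisible products that buy the total volumes prescribed by the clearing model, pay between the bid and a price cap, and split ties between linear bids equally, product by product. All separable convex bids are allowed, and the operator has a convex cost with single-valued demand below the cap. We prove that every truthful and shill-proof mechanism of this kind coincides with VCG on regular bids, that is, convex bids with single-valued supply below the cap. On convex bid domains closed under separable convex perturbations, such a mechanism exists if and only if payoff monotonicity holds. For a fixed volume of one product, allowing a single nonconvex bid rules out every such mechanism. In two-stage markets with separable convex bids, one exists if and only if the products are substitutes for the operator.

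**Keywords:** Electricity markets, mechanism design, shill bidding, control reserves.

## 1. Introduction

A Transmission System Operator (TSO) must hold enough reserves to keep supply and demand in balance. When these reserves are bought in an auction, the volumes are determined by security needs. The market designer chooses who supplies them and at what payment. This choice should reward neither false costs nor false identities.

The VCG mechanism (Vickrey, 1961; Clarke, 1971; Groves, 1973) makes truthful bidding a dominant strategy. However, a participant may profit from dividing its offer among several identities. Yokoo et al. (2004) and Ausubel and Milgrom (2006) showed that this cannot happen under *payoff monotonicity*, the property that no bidder's VCG utility rises when another bidder enters. Sessa et al. (2016) established this property for reserve auctions with one product and marginally increasing bids. They left open the necessity of their condition on bids and the extension to two-stage stochastic markets. Karaca et al. (2019) extended the positive result to polymatroid constraints, and gave up truthfulness in order to treat more general markets.

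These works tell us when VCG is safe. An operator also needs to know what its alternatives are, and whether one of them works where VCG fails. The classical uniqueness theorems (Green and Laffont, 1977; Holmström, 1979) and the impossibility theorem of Yokoo et al. (2004) do not answer this, because they assume an efficient allocation. Inefficient shill-proof auctions exist, and their worst-case welfare was studied by Iwasaki et al. (2010).

Characterizations without efficiency are scarce. The theorem of Roberts (1979) requires unrestricted preferences. Its analogues for auctions with multi-dimensional bids use further restrictions, such as independence conditions or two bidders (Lavi et al., 2003; Dobzinski and Nisan, 2010). Ashlagi and Serizawa (2012) characterize the Vickrey rule for bidders who want one unit each. The closest work is that of Pan et al. (2024). For one good and single-parameter bidders, they prove that the second-price auction is the only symmetric, non-wasteful, truthful and shill-proof mechanism. They also show that this fails for several units with unit-demand bidders.

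In this paper, we prove such a characterization for bids that are entire cost functions, with any number of divisible products and bidders. We fix the total volumes, a price cap and a rule for ties between linear bids. We do not ask that the cheaper bidders be selected. Theorem 1 shows that a deterministic, truthful and shill-proof mechanism must nevertheless select them, and make the VCG payments, whenever the bids are convex and supplies and demand are single-valued below the cap. Theorems 2 and 3 then show that, on the domains specified there, payoff monotonicity and convexity are necessary for *every* mechanism in this class.

Two ideas are taken from Pan et al. (2024): adding many copies of a bid, and an averaging argument for two linear bidders. The new difficulty is that a bidder with a cost curve can influence the prices of others without changing its own quantity. We overcome it by showing that an almost linear bid acts as a posted price for all other participants.

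Section 2 describes the market and states the characterization. Section 3 proves it and derives the conditions for existence. Section 4 gives examples and examines the assumptions.

## 2. Market setup

There are $d$ divisible products, such as reserve types or locations. Quantities are scaled to lie in $X=[0,1]^d$. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector and $e_k$ is the $k$th unit vector.

The market has a price cap $\bar\lambda\in\mathbb R^d$. A *bid* is a continuous cost function $c:X\to\mathbb R$ with $c(0)=0$, such that its *saving*
$$v(x)=\bar\lambda^\top x-c(x)$$
is nondecreasing. A plant with limited capacity bids the cap beyond that capacity. We identify a bid with its saving. Thus a *convex bid* has concave $v$, and the linear bids are $\ell_p(x)=p^\top x$ with $p\ge0$.

Let $\mathcal S$ be the set of all separable convex bids, $v(x)=\sum_k v_k(x_k)$. No lower limit on prices is imposed. A *domain* is a set of bids $\mathcal V\supseteq\mathcal S$, containing the possible true costs and reports. It is *rich* if $v+u\in\mathcal V$ for all $v\in\mathcal V$ and $u\in\mathcal S$.

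A *profile* is a finite list of bids under distinct names, drawn from an infinite set. We write $B+K$ for the union of two profiles and $B^{-j}$ for $B$ without bidder $j$.

### 2.1 The clearing model and the VCG mechanism

Let $Z\subseteq X$ be a compact convex set of feasible total volumes, containing a vector $z^\circ>0$. Let $D:Z\to\mathbb R$ be continuous and convex. It represents, for instance, the expected cost of a second-stage market. For nonempty $B$, the clearing model is
$$J^\star(B)=\min\Big\{\sum_{j\in B}c_j(x_j)+D(z)\;:\;x_j\ge0,\ \ z=\sum_{j\in B}x_j\in Z\Big\}.\tag{1}$$
Equivalently, $W(B)=-J^\star(B)$ is the maximum of $\sum_jv_j(x_j)-G(z)$, where $G(z)=\bar\lambda^\top z+D(z)$.

A price vector $\bar\lambda-p$ is described by its *discount* $p$. A *supply* of bid $v_j$ at $p$ is a maximizer of $v_j-\ell_p$ over $X$. We write $s_j(p)$ when it is unique.

**Definition 1.** A bid is *regular* if it is convex and has a unique supply at every $p>0$.

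Strictly convex bids are regular. So are separable convex bids that are strictly convex up to a capacity and priced at the cap beyond it.

We assume throughout that the TSO's demand
$$z(p)=\arg\max_{z\in Z}\ \big(p^\top z-G(z)\big)$$
is unique for every $p>0$. This holds for a *fixed requirement*, $Z=\{\mathbf 1\}$, and whenever $D$ is strictly convex. By the maximum theorem, $z(\cdot)$ and the supplies of regular bids are continuous on $p>0$. The *residual demand* is
$$r_B(p)=z(p)-\sum_{j\in B}s_j(p).$$

We say that $p\in\mathbb R^d$ *supports* a feasible allocation if each $x_j$ is a supply at $p$ and the total maximizes $p^\top z-G(z)$. Such an allocation solves (1), and $p$ then supports every solution. For two or more convex bids, a supporting $p$ exists by Fenchel duality, since the relative interior of $Z$ meets $(0,|B|)^d$.

If bidder $j$ is paid $q_j$, we call $t_j=\bar\lambda^\top x_j-q_j$ its *rebate*. Its utility is then $v_j(x_j)-t_j$.

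Let $W(B;y)$ be the maximum of $\sum_{j\in B}v_j(x_j)-G(z)$ subject to $x_j\ge0$ and $z=y+\sum_{j\in B}x_j\in Z$. It is $-\infty$ if this problem is infeasible. The VCG mechanism selects a solution of (1) and charges a bidder who supplies $y$ against rivals $B$ the rebate
$$P(y;B)=W(B)-W(B;y).$$
This function is lower semicontinuous. It is also nonnegative and nondecreasing, because any quantity can be handed to a rival without reducing that rival's saving. The VCG utility is
$$U^\star(v\mid B)=\max_{y\in X}\big(v(y)-P(y;B)\big)=W(B+v)-W(B).$$

### 2.2 Admissible mechanisms

A mechanism assigns quantities $x_j\ge0$ and rebates $t_j$, deterministically, to every profile of at least two bids from $\mathcal V$. For a group $K$, we write $x_K$ and $t_K$ for the sums over its members.

**Definition 2.** A mechanism is *admissible* if it satisfies the following.

- **(A1) Clearing.** The total $\sum_jx_j$ equals the total in some solution of (1).
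- **(A2) Payments between bid and cap.** $0\le t_j\le v_j(x_j)$ for all $j$.
- **(A3) Equal ties.** Two linear bids that quote the same price for a product receive the same amount of that product.
- **(A4) Truthfulness and shill-proofness.** Let $B$ and $K$ be nonempty profiles with disjoint names. A bidder with true saving $v\in\mathcal V$ who bids truthfully against $B$, under any unused name, obtains utility at least $v(x_K)-t_K$, where $(x_K,t_K)$ is the outcome of $K$ in $B+K$.

For a fixed requirement, (A1) says only that the TSO buys the required volumes. For elastic demand it prescribes optimal totals, but leaves their division among bidders free. Condition (A3) concerns linear bids only. We assume neither anonymity nor continuity.

**Theorem 1.** *Consider an admissible mechanism on any domain $\mathcal V\supseteq\mathcal S$, and let $B$ be a nonempty profile of regular bids.*

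*a) Any bid $v\in\mathcal V$ placed against $B$ receives a quantity $x$ that maximizes $v-P(\cdot\,;B)$, and its rebate is $P(x;B)$.*

*b) In every profile $B+K$ with $K$ nonempty, $t_K\ge P(x_K;B)$.*

*c) On every profile of at least two regular bids, the allocation solves (1) and the payments are the VCG payments.*

In words, on regular bids a mechanism satisfying (A1)–(A3) that ever selects an unnecessarily expensive supplier must reward a false cost or a false identity somewhere.

## 3. Characterization and conditions for existence

### 3.1 Recovering the VCG payments

Fix an admissible mechanism. Let $U(v\mid B)$ be the utility of bidding $v$ truthfully against $B$. By (A4), it does not depend on the bidder's own name, and it is the maximum of $v(x_K)-t_K$ over all $K$. Hence it is 1-Lipschitz in $v$ for the uniform norm. By (A2), $U\ge0$ and $U(0\mid B)=0$.

We use two standard consequences of truthfulness. Fix the rivals and the bidder's name, and let $x(v)$ be the quantity assigned to $v$. Then
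$$(v-v')(x(v))\ge(v-v')(x(v')).\tag{2}$$
Along any segment of bids $v+su$ in the domain,
$$U(v+Tu\mid B)-U(v\mid B)=\int_0^Tu\big(x(v+su)\big)\,ds.\tag{3}$$

Define $\varphi_p(B)=U(\ell_p\mid B)$. Applying (A4) to $\ell_p$ shows that, in any profile $B+K$,
$$t_K\ge p^\top x_K-\varphi_p(B).\tag{4}$$
If $B$ contains $N$ copies of $\ell_p$, a further copy receives at most $1/(N+1)$ of each product by (A3). Its rebate is nonnegative, so
$$\varphi_p(B)\le p^\top\mathbf 1/(N+1).\tag{5}$$

Three lemmas are needed for Theorem 1. The first describes markets with many linear bids. A *$p$-flood of size $N$* consists of $N$ copies of $\ell_p$ and any finite number of single-product bids $\ell_{p_ke_k}$, $1\le k\le d$.

**Lemma 1.** *Let $p>0$. Let $B$ be a possibly empty list of bids, each with a unique supply at $p$, such that $r_B(p)>0$. Let $F$ run through $p$-floods whose sizes tend to infinity. All names may vary along the sequence. Then:*

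*a) In $B+F$, each $j\in B$ receives $s_j(p)+o(1)$, and $F$ receives $r_B(p)+o(1)$.*

*b) For $v\in\mathcal V$ and $0\le y\le r_B(p)$, we have $U(v\mid B+F)\ge v(y)-p^\top y-o(1)$.*

*c) If $B$ is nonempty, then $U(v\mid B)\ge v(r_B(p))-p^\top r_B(p)$ for all $v\in\mathcal V$.*

**Proof.** Write $r=r_B(p)$. The discount $p$ supports the allocation that gives $s_j(p)$ to each $j\in B$ and $r$ to one copy of $\ell_p$. By (A1), the total in $B+F$ is therefore $z(p)$. This proves a) for empty $B$.

We next show that a) implies b) for the same $B$. By continuity of $v$, we may assume $y<r$. Let $n_k\ge N$ be the number of members of $F$ with discount $p_k$ on product $k$. Choose integers $m_k\ge1$ with
$$\frac{m_k}{m_k+n_k}\to\frac{y_k}{r_k}.$$
Let the bidder submit $m_k$ copies of $\ell_{p_ke_k}$ for each $k$. Together with $F$ they form a $p$-flood $F'$, which receives $r+o(1)$ by a).

Let $K$ be $F'$ without its $N$ copies of $\ell_p$. By (4), (5) and (A2),
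$$\sum_{j\in K}\big(p^\top x_j-v_j(x_j)\big)\le p^\top x_K-t_K\le o(1).$$
Since $p>0$, the members of $F'$ with zero discount on product $k$ receive only $o(1)$ of it in total. The other $m_k+n_k$ members share $r_k+o(1)$ equally, by (A3). The bidder's identities thus receive $y+o(1)$, with rebate at most $p^\top y+o(1)$. Now (A4) gives b).

We prove a) by induction on $|B|$. For $j\in B$, we have $r_{B^{-j}}(p)=r+s_j(p)>0$. Apply b) to $B^{-j}$ with $y=s_j(p)$, and then (4) and (5). The outcome of $j$ in $B+F$ satisfies
$$\max_X(v_j-\ell_p)-o(1)\le v_j(x_j)-t_j\le(v_j-\ell_p)(x_j)+o(1).$$
The maximizer is unique, so $x_j\to s_j(p)$. The flood receives the rest of $z(p)$.

For c), let the bidder submit the whole flood against $B$. By a) and (A2), it receives $r+o(1)$ with rebate at most $p^\top r+o(1)$. ∎

Part c) concerns the original market, with no flood present. We will apply it when one rival has a slightly curved bid, so that a small change in the discount moves the residual demand to a desired point. Define
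$$g(x)=\sum_k\big(x_k-x_k^2/2\big),\qquad w_\varepsilon=\ell_p+\varepsilon g.$$
For $\varepsilon>0$ this bid is regular and belongs to $\mathcal S$. In the next two lemmas, names are fixed as $\varepsilon\to0$.

**Lemma 2.** *For every $p>0$, $\varphi_p(w_\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof.** Write $[s]=\ell_{sp}$ and $\zeta(s)=p^\top z(sp)$. In a profile of such bids with largest parameter $s>0$, the total is $z(sp)$. Steps 1 and 2 adapt the argument of Pan et al. (2024) to elastic demand.

*Step 1.* We claim that, for $0<b<T$ and any name of the rival,
$$U([T]\mid[b])\ge\int_b^T\zeta(s)\,ds.\tag{6}$$
Let $E_0\subset E_1\subset\cdots$ be profiles of $2^n$ copies of $[b]$, where $E_0$ is the given rival. Let $\xi_n(s)=p^\top x$, where $x$ is the quantity of $[s]$ against $E_n$.

A bidder with $s>b$ who faces $E_n$ can add the bids $E_{n+1}\setminus E_n$ to its own. By (A3), they receive half of the volume that $[s]$ leaves. By (A2) and (A4),
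$$U([s]\mid E_n)\ge U([s]\mid E_{n+1})+\tfrac12(s-b)\big(\zeta(s)-\xi_{n+1}(s)\big).$$
The utilities and the last term are nonnegative, so $\xi_n(s)\to\zeta(s)$. By (3),
$$U([T]\mid E_0)\ge U([T]\mid E_n)\ge\int_b^T\xi_n(s)\,ds.$$
Bounded convergence gives (6).

*Step 2.* Let 2 be the name of $w_\varepsilon$, and let 1 be another name. When 1 bids $[a]$ and 2 bids $[b]$, put $\chi_i(a,b)=p^\top x_i$. Then
$$\chi_1+\chi_2=\zeta(\max(a,b)).$$
By (2), each $\chi_i$ is monotone in bidder $i$'s parameter. By the identity, it is measurable in the other parameter, and hence it is jointly Lebesgue measurable. Using subscripts for the rival's name, (3) gives
$$\int_0^T\!\big(U([T]\mid[b]_2)+U([T]\mid[b]_1)\big)\,db=\iint_{[0,T]^2}\zeta(\max(a,b))\,da\,db=2\int_0^T\!\!\int_b^T\zeta(s)\,ds\,db.$$
So (6) is an equality for almost every $b<T$. Apply this to all rational $T$ and let $T\downarrow b$. We obtain $U([b]\mid[b]_2)=0$ for almost every $b>0$.

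For such $b$ and $0<a<b$, truthfulness gives
$$0\ge U([a]\mid[b]_2)+(b-a)\chi_1(a,b).$$
Thus bidder 1 receives nothing and bidder 2 receives $z(bp)$.

*Step 3.* Fix such $a<b<1$, and let bidder 2 switch from $[b]$ to $w_\varepsilon$. By (2), its new quantity satisfies $p^\top x_2\ge\zeta(b)-o(1)$. By (A1) and the maximum theorem, the total tends to $z(p)$. Hence $p^\top x_1\le\zeta(1)-\zeta(b)+o(1)$. Rebates are nonnegative, so this also bounds $U([a]\mid w_\varepsilon)$. By the Lipschitz property,
$$\limsup_{\varepsilon\to0}\varphi_p(w_\varepsilon)\le\zeta(1)-\zeta(b)+(1-a)p^\top\mathbf 1.$$
Let $a,b\to1$. ∎

The next lemma is the central step. It shows that one almost linear bid sets the price for any number of regular bidders.

**Lemma 3.** *Let $B$ be a profile of regular bids, and let $p>0$ satisfy $r_B(p)>0$. As $\varepsilon\to0$:*

*a) $\varphi_p(B+w_\varepsilon)\to0$.*

*b) If $B$ is nonempty, $w_\varepsilon$ receives $r_B(p)+o(1)$ in $B+w_\varepsilon$.*

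**Proof.** Let $j\in B$. Let $L$ be empty or consist of one bid $\ell_{ap}$ with $0<a<1$. We first show that
$$U(v_j\mid B^{-j}+w_\varepsilon+L)\ge\max_X(v_j-\ell_p)-o(1).\tag{7}$$
Fix $\theta\in(0,1)$, and put
$$y=(1-\theta)r_B(p),\qquad p_\varepsilon=p+\varepsilon\nabla g(y)\ge p.$$
At $p_\varepsilon$, the unique supply of $w_\varepsilon$ is $y$, and that of $\ell_{ap}$ is zero. The residual demand of the rivals in (7) is therefore
$$r_{B^{-j}}(p_\varepsilon)-y\ \longrightarrow\ s_j(p)+\theta r_B(p)>0.$$
Apply Lemma 1c) at $p_\varepsilon$. Letting $\varepsilon\to0$ and then $\theta\to0$ proves (7).

We prove a) by induction on $|B|$. The empty case is Lemma 2. Otherwise, choose $j\in B$. Since $r_{B^{-j}}(p)>0$, induction gives $\varphi_p(B^{-j}+w_\varepsilon)\to0$.

Consider the profile $B+w_\varepsilon+\ell_{ap}$, and call the last bidder $i$. Inequality (4) for the pair $\{i,j\}$ gives
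$$t_i+t_j\ge p^\top(x_i+x_j)-o(1).$$
Also $t_i\le a\,p^\top x_i$, by (A2). Hence
$$v_j(x_j)-t_j\le(v_j-\ell_p)(x_j)-(1-a)p^\top x_i+o(1).$$
Comparison with (7) forces $p^\top x_i\to0$. Thus $U(\ell_{ap}\mid B+w_\varepsilon)\to0$, and
$$\limsup_{\varepsilon\to0}\varphi_p(B+w_\varepsilon)\le(1-a)p^\top\mathbf 1.$$
Letting $a\to1$ proves a).

For b), consider $B+w_\varepsilon$. By (4) and a) for $B^{-j}$, each $j\in B$ has $t_j\ge p^\top x_j-o(1)$. Together with (7) for empty $L$, this gives $x_j\to s_j(p)$. The discount $p$ supports the solutions for the limiting profile $B+\ell_p$, so the total tends to $z(p)$. The remainder goes to $w_\varepsilon$. ∎

We can now prove the characterization.

**Proof of Theorem 1.** *Step 1: a class of test bids.* Let
$$u=u_0+\eta\sum_k\sqrt{x_k},\qquad u_0\in\mathcal S,\quad\eta>0.$$
Let $y$ be the quantity of $u$ in a solution of (1) for $B+u$. Then $y>0$. To see this, mix that solution, with weight $\theta$, with the allocation that gives $z^\circ$ to $u$ and nothing to the others. If $y_k=0$, the $k$th square root gains order $\sqrt\theta$. All remaining terms are concave and lose $O(\theta)$, contradicting optimality.

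Let $p$ support the solution. If $y_k<1$, then $p_k>0$, because $u$ is strictly increasing. If $y_k=1$ and $p_k\le0$, replace $p_k$ by $\eta/2$. The solution is still supported: the rivals supply none of product $k$, its total is maximal, and the slope of $u$ in $x_k$ is at least $\eta/2$. We may thus assume $p>0$, and then $r_B(p)=y>0$.

By Lemma 3b), $w_\varepsilon$ receives $y+o(1)$ against $B$. Apply (2) to $u$ and $w_\varepsilon$, and let $\varepsilon\to0$:
$$(u-\ell_p)(x(u))\ge(u-\ell_p)(y).$$
Since $y$ is the unique maximizer of $u-\ell_p$, we have $x(u)=y$.

*Step 2: utilities of separable bids.* Step 1 applies to $su$ for every $s>0$. Both $U$ and $U^\star$ satisfy (3) and vanish at the zero bid. Hence $U(u\mid B)=U^\star(u\mid B)$. Letting $\eta\to0$ extends this equality to all of $\mathcal S$.

*Step 3: arbitrary bids.* For $y\in X$ and $H>0$, let $b_H(x)=H\sum_k\min(x_k,y_k)$. This bid belongs to $\mathcal S$. By Step 2,
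$$b_H(y)-U(b_H\mid B)=\min_{x\in X}\big(P(x;B)+H\|(y-x)^+\|_1\big).\tag{8}$$
As $H\to\infty$, the right side increases to $P(y;B)$, because $P$ is nonnegative, nondecreasing and lower semicontinuous on a compact set.

For a group $K$, take $y=x_K$. By (A4), $t_K\ge b_H(y)-U(b_H\mid B)$. Letting $H\to\infty$ proves b). In particular, $U\le U^\star$.

Conversely, suppose $P(y;B)<\infty$. By (8), the outcome $(x,t)$ of $b_H$ satisfies
$$t+H\|(y-x)^+\|_1\le P(y;B).$$
Since $t\ge0$, we have $(y-x)^+\to0$. A bidder with saving $v$ can report $b_H$, and $v$ is continuous and nondecreasing. So $U(v\mid B)\ge v(y)-P(y;B)$, and therefore $U=U^\star$. The outcome $(x,t)$ of $v$ now satisfies
$$U^\star(v\mid B)=v(x)-t\le v(x)-P(x;B)\le U^\star(v\mid B).$$
This proves a).

*Step 4: the joint allocation.* Suppose all bids are regular, and let $p$ support the solutions of (1). By a), each $x_j$ is part of some solution, so it is a supply at $p$. By (A1), the total maximizes $p^\top z-G(z)$. Hence $p$ supports the mechanism's allocation, which is therefore optimal. The payments are given by a). ∎

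Theorem 1 does not determine the outcome against nonregular rivals, such as step supply curves. One further assumption covers them. Suppose that $\mathcal V$ is rich and contains only convex bids, and that $U$ is continuous in the rivals' bids for the uniform norm. Approximating each $v_j$ by the regular bid $v_j+\varepsilon g$ gives $U=U^\star$ everywhere. Steps 3 and 4 then show that the mechanism is VCG on every profile. The results below do not use this assumption.

### 3.2 Payoff monotonicity is necessary for every admissible mechanism

**Definition 3.** *Payoff monotonicity* holds on $\mathcal V$ if, for all nonempty profiles $B$ and all $v,v'\in\mathcal V$,
$$W(B+v+v')-W(B+v')\le W(B+v)-W(B).\tag{9}$$

**Theorem 2.** *Let $\mathcal V$ be a rich domain of convex bids. An admissible mechanism exists if and only if payoff monotonicity holds on $\mathcal V$. In that case, VCG with equal splitting of ties is admissible.*

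**Proof.** Suppose an admissible mechanism exists. First let $B+v+v'$ be regular, and let $K=\{v,v'\}$. By Theorem 1c), the two members of $K$ have total utility
$$2W(B+K)-W(B+v)-W(B+v').$$
By Theorem 1b) and optimality of the allocation, this total is at most
$$v(x_v)+v'(x_{v'})-P(x_K;B)=W(B+K)-W(B).$$
Rearranging gives (9). For arbitrary bids in $\mathcal V$, add $\varepsilon g$ to each and let $\varepsilon\to0$.

The converse is the known argument (Yokoo et al., 2004; Sessa et al., 2016). Take a solution of (1). For each product, average the quantities within each class of linear bids quoting the same price. This preserves optimality and gives (A1) and (A3). The VCG rebates satisfy (A2). Telescoping (9) gives
$$\sum_{j\in K}\big(W(B+K)-W(B+K^{-j})\big)\le W(B+K)-W(B).$$
This is equivalent to $t_K\ge P(x_K;B)$. Hence $v(x_K)-t_K\le U^\star(v\mid B)$, which is (A4). ∎

### 3.3 Single-stage procurement with nonconvex bids

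We now consider a fixed requirement and show that convexity of the bids cannot be relaxed.

**Theorem 3.** *Let $Z=\{\mathbf 1\}$, and suppose that $d=1$ or that $\mathcal V$ is rich. If $\mathcal V$ contains a nonconvex bid, no admissible mechanism exists.*

The proof exploits a jump in the supply of the nonconvex bidder. Many small identities can force this jump without any one of them being charged for it.

**Proof.** *Step 1: locating a jump.* We claim that, after relabeling products, there are $v\in\mathcal V$ and $p^\circ>0$ such that
$$f(h)=\max\{v(x)-p^{\circ\top}x:\ x\in X,\ x_1=h\}$$
attains its maximum at two points $a<b$ and nowhere between them.

If $d=1$, take a point where the saving of the nonconvex bid lies below its concave envelope. Let $p^\circ$ be the slope of the envelope there, and let $a,b$ be the nearest contact points. The slope is positive because the saving is nondecreasing.

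If $\mathcal V$ is rich, let $v_0\in\mathcal V$ be a nonconcave saving, and choose $\tau>0$ so that $v_0+\tau g$ is not concave. Take an interior point where this function lies below its concave envelope, and a supergradient $p'$ of the envelope there. Then $v_0+\tau g-\ell_{p'}$ has two maximizers, which differ in coordinate 1, say.

Let $f_0(h)$ be the maximum of this function subject to $x_1=h$. The function $f_0(h)+\tau h^2/4$ is not concave, since it lies strictly below its chord between two maximizers of $f_0$. So, for some slope $\mu$, the function $f_0(h)+\tau h^2/4-\mu h$ has two maximizers and none between them. For a sufficiently large vector $\gamma>0$, the claim holds with
$$v=v_0+\tau g+\tau x_1^2/4+\ell_\gamma,\qquad p^\circ=p'+\mu e_1+\gamma.$$

*Step 2: the bids.* Put $\Delta=b-a$ and $h_0=(a+b)/2$. Choose an integer $m\ge2$ such that $\sigma=(1-h_0)/m\le\Delta/8$. Put
$$h_1=h_0+\sigma=1-(m-1)\sigma,\qquad\delta=p_1^\circ\Delta/16.$$
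All maximizers of $f(h)-\delta(h-h_1)^+$ lie in $[0,a]$. Choose $\kappa\in(0,p_1^\circ/2)$ so small that all maximizers of
$$\psi(h)=f(h)+\kappa h-\delta(h-h_1)^+$$
lie in $[0,a+\Delta/8)$. Set $p=p^\circ-\kappa e_1$. Then $\delta/p_1\le\Delta/8$.

For small $\eta>0$, define two regular bids in $\mathcal S$:
$$w(x)=(1-2\eta)p^\top x+\eta\sum_kp_k\big(x_k-x_k^2/2\big),$$
$$\beta(x)=(p_1+\delta)\min(x_1,\sigma)-\eta\min(x_1,\sigma)^2.$$
Let $R$ consist of $w$ and $m-1$ copies of $\beta$. At $p$, the supply of $w$ is zero and that of $\beta$ is $\sigma e_1$. Hence $r_R(p)=(h_1,1,\dots,1)$. Comparing with the bids at $\eta=0$ gives
$$P(y;R)=p^\top y+\delta(y_1-h_1)^++O(\eta).\tag{10}$$

Let $F$ consist of $N$ copies of $\ell_p$ and $N$ copies of $\ell_{p_1e_1}$. Below, the constants in $O(\eta)$ do not depend on $N$, and $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. The estimates are uniform in the names, because Lemma 1 allows names to vary.

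*Step 3: in $v+R+F$, the flood receives an amount $\rho\ge2\sigma$ of product 1*, for small $\eta$ and large $N$.

Apply Theorem 1b) to the group $v+F$, and use (10) and $t_F\le p^\top x_F$. This gives
$$t_v\ge p^\top x_v+\delta(x_{v,1}-h_1)^+-O(\eta).$$
So the utility of $v$ is at most $\psi(x_{v,1})+O(\eta)$. By Lemma 1b), it is at least $\max\psi-o(1)$, since the maximizers of $\psi$ are below $h_1$. Hence $x_{v,1}\le a+\Delta/8$.

By (4) and (5), every group $K\subseteq R$ satisfies $p^\top x_K\le t_K+o(1)$. As $w\le(1-\eta)\ell_p$, (A2) implies that $w$ receives $o(1)$. For the same reason, the copies of $\beta$ together receive at most
$$(1+\delta/p_1)(m-1)\sigma+o(1)\le1-h_1+\Delta/8+o(1)$$
of product 1. Therefore
$$\rho\ge h_1-a-\Delta/4-o(1)=\sigma+\Delta/4-o(1)\ge2\sigma.$$

*Step 4: a shill strategy.* Fix the names of $v$, $w$ and $F$. The number $\rho$ may depend on the names of the $m-1$ copies of $\beta$. Color each set of $m-1$ unused names by $\lfloor N\rho\rfloor$. By Ramsey's theorem, there are $m$ names all of whose $(m-1)$-subsets give values within $1/N$ of a common number $\bar\rho\ge2\sigma$.

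Remove $n=\lfloor2N\sigma/\bar\rho\rfloor\le N$ copies of $\ell_{p_1e_1}$ from $F$. Let $K$ consist of the remaining flood and $m$ copies of $\beta$ under the chosen names. Consider the profile $v+w+K$.

Any copy $j$ of $\beta$ could replace its bid by the $n$ removed bids, which recreates the profile of Step 3. By (A3), it would receive $n\rho/(2N)=\sigma+o(1)$ of product 1. Its rebate would be at most $p_1\sigma+o(1)$. So (A4) implies
$$\beta(x_j)-t_j\ge\delta\sigma-O(\eta)-o(1).$$
We also have $\beta(x)\le p^\top x+\delta\min(x_1,\sigma)$, and $p^\top x_j-t_j\le o(1)$ by (4) and (5). It follows that
$$x_{j,1}\ge\sigma-O(\eta)-o(1),\qquad p^\top x_j-t_j\ge-O(\eta)-o(1).$$
The flood members of $K$ have $p^\top x_j-t_j\ge0$ by (A2).

For $0\le s\le\kappa/2$, let $u_s=w+\ell_{se_1}$. This is a regular bid within $O(\eta)$ of $\ell_{p+se_1}$. A bidder with this saving can submit all of $K$ against $v+w$. Letting $N\to\infty$, we obtain
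$$U(u_s\mid v+w)\ge sm\sigma-O(\eta)=s(1-h_0)-O(\eta).\tag{11}$$

*Step 5: truthful bidding earns less.* In $v+w+u_s$, the rivals of $v$ are regular, and
$$P(y;w+u_s)=(p+se_1)^\top y+O(\eta).$$
By Theorem 1a), $x_{v,1}$ maximizes $f(h)+(\kappa-s)h$ up to $O(\eta)$. Since $b$ maximizes $f$ and $\kappa-s\ge\kappa/2$, this forces $x_{v,1}\ge b-O(\eta)$. Thus $u_s$ receives at most $1-b+O(\eta)$ of product 1.

At $s=0$, Theorem 1a) gives $t_v=p^\top x_v+O(\eta)$. Theorem 1b), with the single rival $w$, gives
$$t_v+t_{u_0}\ge p^\top(x_v+x_{u_0})-O(\eta).$$
Hence $U(u_0\mid v+w)=O(\eta)$. By (3),
$$U(u_s\mid v+w)\le s(1-b)+O(\eta).$$
As $b>h_0$, this contradicts (11) for $s=\kappa/2$ and small $\eta$. ∎

The sufficiency part of Theorem 2 did not use convexity. So, for a fixed requirement, Theorems 2 and 3 settle every rich domain: an admissible mechanism exists exactly when (9) holds.

### 3.4 Application to two-stage markets

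Let $D$ be the expected cost of the second stage, subject to the assumptions of Section 2.1. Define
$$\pi(p)=\max_{z\in Z}\big(p^\top z-G(z)\big).$$
The products are *substitutes for the TSO* if
$$\pi(p\vee p')+\pi(p\wedge p')\le\pi(p)+\pi(p')\qquad\text{for all }p,p'\ge0,\tag{12}$$
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Since $\nabla\pi=z$ on $p>0$, this says that raising the price of one product never lowers the demand for another. This dual form of substitutability, and its link to VCG, are standard (Ausubel and Milgrom, 2006; Milgrom and Strulovici, 2009).

**Corollary 1.** *An admissible mechanism exists on $\mathcal S$ if and only if (12) holds. If (12) fails, none exists on any domain $\mathcal V\supseteq\mathcal S$.*

**Proof.** An admissible mechanism remains admissible when restricted to $\mathcal S$, and $\mathcal S$ is rich. By Theorem 2, it suffices to show that (9) on $\mathcal S$ is equivalent to (12).

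Taking $B=\{\ell_{p\wedge p'}\}$, $v=\ell_p$ and $v'=\ell_{p'}$ in (9) gives (12).

Conversely, let $\pi_v(p)=\max_X(v-\ell_p)$ and $\Phi_B=\pi+\sum_{j\in B}\pi_{v_j}$. Savings are nondecreasing, so the balance constraint can be relaxed to $\sum_jx_j\le z$. The minimax theorem then gives $W(B)=\inf_{p\ge0}\Phi_B(p)$. Each $\pi_v$ is separable and nonincreasing, so (12) implies
$$\Phi_{B+v+v'}(p\vee p')+\Phi_B(p\wedge p')\le\Phi_{B+v}(p)+\Phi_{B+v'}(p').$$
Taking infima over $p$ and $p'$ gives (9). ∎

For one product, (12) always holds. Together with Theorem 3, this answers the necessity question of Sessa et al. (2016) for divisible quantities and admissible mechanisms.

**Corollary 2.** *For a fixed requirement of one product, a domain $\mathcal V\supseteq\mathcal S$ has an admissible mechanism if and only if all of its bids are convex.*

## 4. Examples and analysis

**Example 1 (an indivisible offer).** Let $d=1$ and $Z=\{1\}$. A plant offers a block $Q\in(0,1]$ at total price $C$, where $0<C<\bar\lambda Q$, and otherwise supplies at the cap. Its saving
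$$v(x)=\big(\bar\lambda\min(x,Q)-C\big)^+$$
is not concave. Adding this one bid to the convex bids leaves no admissible mechanism, however small the block.

**Example 2 (secondary and tertiary reserves).** Let $z_1$ be symmetric secondary reserve, and let $z_2,z_3$ be positive and negative tertiary reserve, with $Z=X$. The requirement on $z_1$ is uniform on $[0,1]$, and shortfalls cost 1 per unit in the second stage. The requirements on $z_1+z_2$ and $z_1+z_3$ are uniform on $[0,2]$, and shortfalls cost 2 per unit. Then
$$D(z)=\tfrac12\big[(1-z_1)^2+(2-z_1-z_2)^2+(2-z_1-z_3)^2\big],$$
which is strictly convex. Let the cap exceed $(5/2,1,1)$. At prices $\lambda$ near this point, the first-order conditions give
$$z_3=1+\lambda_1-\lambda_2-2\lambda_3.$$
Dearer positive reserve leads the TSO to buy more secondary reserve, and hence less negative reserve. So (12) fails. In this stylized Swiss market, no admissible mechanism exists, even for separable convex bids.

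**Example 3 (shared headroom).** Take the same three products with a fixed requirement. A plant whose secondary reserve uses both upward and downward headroom has the concave saving
$$v(x)=\max\{3y_1+2y_2+2y_3:\ 0\le y\le x,\ y_1+y_2\le1,\ y_1+y_3\le1\}.$$
Up to a common constant, $W$ equals 4 for this plant alone. It equals 13 after adding either $\ell_{10e_2}$ or $\ell_{10e_3}$, and 23 after adding both. Since $23-13>13-4$, condition (9) fails. No rich domain containing this bid has an admissible mechanism.

Each of the four requirements is needed for Theorem 1. Take $d=1$, $Z=\{1\}$ and $\mathcal V=\mathcal S$. Each mechanism below differs from VCG on regular bids and violates only the indicated requirement.

- **(A1).** Buy nothing and pay nothing.
- **The cap in (A2).** With two bids, maximize $v_1(x)+v_2(1-x)+x(1-x)$, and lower each rebate $P(x_j;B^{-j})$ by $x(1-x)$. With more bids, use VCG. A bidder facing one rival obtains at least its VCG utility, so extra identities do not help.
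- **(A3).** Award the whole volume by a second-price auction.
- **Multiple identities in (A4).** Split the volume equally and pay the cap. This is truthful.

For several products, it also matters that ties are split product by product. On $\mathcal S$ with a fixed requirement, VCG restricted to quantities proportional to $\mathbf 1$ satisfies (A1), (A2) and (A4). It can treat entirely identical bids equally, but it is inefficient.

## 5. Conclusion

We studied deterministic mechanisms for divisible products that clear the prescribed volumes, pay between bid and cap, and split linear ties equally. When all separable convex bids are allowed and the operator's demand is single-valued, truthfulness and shill-proofness force the VCG outcome on regular bids. On rich convex domains, payoff monotonicity therefore determines whether any such mechanism exists. For a fixed volume of one product, convexity of the bids is the exact boundary. Where these conditions fail, a designer must change the bid format or the products, or relax one of (A1)–(A4).

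We have not determined the outcome on nonregular convex profiles without a continuity assumption. Randomized mechanisms, indivisible units and operators with set-valued demand are also left for future work.
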